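\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp Convergence Rates of Blurring Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blurring mean shift (BMS) algorithm clusters $n$ data points by repeatedly replacing each of them with a kernel-weighted average of the current points. For smoothly truncated kernels, fast convergence has been known only when no two limit clusters lie exactly one kernel radius apart; otherwise the available bound is polynomial. We remove this condition. For every kernel with a convex profile of finite initial slope, and every data set in any dimension, the convergence is exponential with asymptotic ratio at most $1-4/n^3$, and the order $n^{-3}$ is optimal. If the weight vanishes to order $p$ at the kernel radius, the worst-case order of convergence is exactly $\max\{1,\min\{p,3\}\}$. We also study the conjecture of Yamasaki and Tanaka that the above condition holds for generic data. It is false under their assumptions. It is true for the triweight and quadweight kernels in every dimension, and for the biweight kernel on the line.
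\end{abstract}

\section{Introduction}
The blurring mean shift (BMS) algorithm \cite{FH,Cheng} is a clustering method that moves the data points themselves. Given $x_1,\dots,x_n\in\R^d$, a bandwidth $h>0$, and a weight function $G$ derived from a kernel $K$, it starts from $y_{1,i}=x_i$ and iterates
\begin{equation}\label{eq:bms}
y_{t+1,i}=\frac{\sum_{j=1}^nG\bigl(\frac{y_{t,i}-y_{t,j}}h\bigr)y_{t,j}}{\sum_{j=1}^nG\bigl(\frac{y_{t,i}-y_{t,j}}h\bigr)},\qquad i\in[n]:=\{1,\dots,n\}.
\end{equation}
Points with a common limit form a cluster. This paper determines how fast the limit is approached.

More than one cluster can arise only if $K$ has bounded support. Yamasaki and Tanaka \cite{YT} proved convergence for smooth subanalytic kernels of this kind. They showed that the convergence is cubic if the limit is \emph{stable}, that is, if no two clusters end up exactly one support radius apart. Otherwise, clusters may interact forever, and their worst-case bound is polynomial in $t$. They asked whether this case occurs, and conjectured that generic data avoid it.

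Our main contribution is a set of sharp rate bounds with no condition on the limit. We prove exponential convergence for all kernels in the basic class of \cite{YT}, with a ratio that does not depend on the kernel, the dimension, or the data. We then find the exact worst-case order: linear for the biweight kernel, quadratic for the triweight kernel, and cubic for the quadweight kernel. Finally, we prove the conjecture for a class of kernels that are analytic inside their support, and give a piecewise analytic counterexample. For the biweight kernel with $d\ge2$, we determine the worst-case rate but leave the conjecture open.

Section~\ref{sec:prep} fixes assumptions and notation, and Section~\ref{sec:review} reviews earlier results. Our theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} summarizes them kernel by kernel.

\section{Preparation}\label{sec:prep}
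\subsection{Assumptions on Kernel}
Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Our basic assumption is that of \cite{YT}.

\begin{assumption}\label{asm:basic}
The kernel is a probability density $K(u)=k(\|u\|^2/2)$ on $\R^d$. Its profile $k:[0,\infty)\to[0,\infty)$ is continuous, convex, and non-increasing, with $k'(0+)>-\infty$.
\end{assumption}

The weight function is $G(u)=g(\|u\|^2/2)$, where $g(0)=-k'(0+)$ and, for $s>0$, $-g(s)$ is any subgradient of $k$ at $s$. Let $\beta\in(0,\infty]$ be the radius of the support of $K$. We call $K$ \emph{truncated} if $\beta<\infty$. In that case we take $\beta h$ as the unit of length and put $\phi(s):=g(\beta^2s/2)/g(0)$. Otherwise we take $h$ as the unit and put $\phi(s):=g(s/2)/g(0)$. Two points at distance $r$ then have weight $\phi(r^2)$, and \cite[Proposition 1]{YT}, with the right-continuity of $k'(\cdot+)$, gives the following.
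\begin{itemize}
\item[(a1)] $\phi$ is non-increasing and $\phi(0)=\phi(0+)=1$.
\item[(a2)] If $K$ is truncated, then $\phi>0$ on $[0,1)$ and $\phi=0$ on $(1,\infty)$. Otherwise $\phi>0$ everywhere.
\end{itemize}
The finer results depend on how $\phi$ vanishes at $1$.

\begin{assumption}[Truncation of order $p>0$]\label{asm:p}
The kernel is truncated, and $\phi$ is continuous on $[0,\infty)$ and real analytic on $[0,1)$. Moreover, $\phi'(0)<0$, and $-\phi'(s)\asymp(1-s)^{p-1}$ as $s\uparrow1$.
\end{assumption}

This implies
\begin{equation}\label{eq:asymp}
1-\phi(s)\asymp s,\qquad \phi(s)\asymp(1-s)^p\qquad(0\le s\le1).
\end{equation}
The kernel $K(u)\propto(1-\|u\|^2)_+^{p+1}$ has $\phi(s)=(1-s)_+^p$ and satisfies both assumptions. The cases $p=1,2,3$ are the biweight, triweight, and quadweight kernels.

\subsection{Configurations and the BMS Graph}
For a configuration $y=(y_1,\dots,y_n)\in\R^{nd}$, put $\|y\|_\infty:=\max_i\|y_i\|$ and
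\[
W_{ij}:=\phi(\|y_i-y_j\|^2),\qquad S_i:=\sum_jW_{ij}\in[1,n],\qquad F_i(y):=\frac1{S_i}\sum_jW_{ij}y_j .
\]
With $y_t=(y_{t,1},\dots,y_{t,n})$, the rule \eqref{eq:bms} reads $y_{t+1}=F(y_t)$. We use the energy
\[
E(y):=\sum_{i,j}\Phi(\|y_i-y_j\|^2),\qquad\Phi(s):=\int_0^s\phi(s')\,ds',
\]
which is a decreasing affine function of the objective $\sum_{i,j}K((y_i-y_j)/h)$ of \cite{Cheng,YT}.

The \emph{BMS graph} of $y$ joins $i\ne j$ when $W_{ij}>0$. Following \cite{YT}, we call $y$ \emph{stable} if this graph is constant near $y$, and \emph{unstable} otherwise. For a truncated kernel, $y$ is unstable exactly when $\|y_i-y_j\|=1$ for some $i,j$.

Data on a line stay on that line. For a truncated kernel, isolated points placed far away never move and affect nothing. An example on the line therefore extends to all $d$ and all larger $n$.

\section{Review of Previous Work}\label{sec:review}
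\subsection{Convergence Guarantees}
Cheng \cite{Cheng} proved exponential convergence to a single point when all initial weights are positive. Convergence to several points is proved in \cite[Theorems 5 and 9]{YT} for subanalytic kernels with a Lipschitz-continuous gradient, and for truncated kernels with $\phi(1-)>0$.

The iteration is also a weighted form of the Hegselmann--Krause model of opinion dynamics \cite{HK}, whose convergence was studied by Jabin and Motsch \cite{JM}. Touri and Nedi\'c \cite[Theorem 1]{TN} showed that a backward product of stochastic matrices converges if the diagonal entries are bounded away from zero and the total weights in the two directions across each cut are uniformly comparable. The matrices $(W_{ij}/S_i)$ have both properties. Thus convergence itself is already known under Assumption~\ref{asm:basic}, although this argument gives no rate.

\subsection{Convergence Rate Bounds}
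Carreira-Perpi\~n\'an \cite{CP} found cubic convergence for a Gaussian population. For finite samples and $\phi$ Lipschitz-continuous near $0$, it is proved in \cite[Theorems 8 and 9]{YT} when the limit is stable or $\phi(1-)>0$. For unstable limits with $\phi(1-)=0$, \cite[Theorem 6]{YT} gives a bound in terms of an undetermined {\L}ojasiewicz exponent. For piecewise polynomial kernels, the resulting guarantee is $O(t^{-a})$ with $a$ exponentially small in $nd$. The exponential rate in \cite{JM} concerns $d=1$ and weights bounded away from zero on their support.

For the flat weight, that is, the Epanechnikov kernel, the iteration terminates in $O(n^4)$ steps \cite{Mar}. Wedin and Hegarty \cite{WH} gave a lower bound $\Omega(n^2)$, recently raised to $\Omega(n^3)$ in \cite{Cubic}. These results do not cover weights that decay continuously to zero.

\section{Convergence Analysis}\label{sec:main}
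\subsection{Exponential Convergence for All Kernels}
\begin{theorem}[Universal convergence rate bound]\label{thm:exp}
Under Assumption~\ref{asm:basic}, for all $d$ and all data, $(y_t)$ converges to a configuration $\bar y$, and
\[
\limsup_{t\to\infty}\|y_t-\bar y\|^{1/t}\le\sqrt{1-\frac8{n^3}}\le1-\frac4{n^3}.
\]
If $K$ is truncated, distinct points of $\bar y$ are at distance at least $1$. Otherwise all points of $\bar y$ coincide.
\end{theorem}

No smoothness, subanalyticity, or stability is required, and polynomially slow convergence never occurs. The proof replaces the abstract {\L}ojasiewicz inequality with an explicit one. Pairs from different clusters can only lower $E$ relative to its limit, so the excess energy is at most the spread within clusters. The flow across a cut through a cluster then bounds this spread by the size of the step.

\begin{theorem}[Optimality in the sample size]\label{thm:slow}
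For the biweight kernel and all $d\ge1$ and $n\ge12$, there are data with
\[
\lim_{t\to\infty}\|y_t-\bar y\|^{1/t}\ge1-\lfloor n/6\rfloor^{-3}.
\]
\end{theorem}

The worst asymptotic ratio is therefore $1-\Theta(n^{-3})$ in every dimension.

\subsection{Refined Rate Bounds for Smoothly Truncated Kernels}
\begin{theorem}[Exact worst-case order]\label{thm:order}
Under Assumptions~\ref{asm:basic} and \ref{asm:p}, let $\nu:=\max\{1,\min\{p,3\}\}$.
\begin{itemize}
\item[\rm(b1)] If $p>1$, then for all data there is $C$ such that $\|y_{t+1}-\bar y\|\le C\|y_t-\bar y\|^\nu$ for all large $t$.
\item[\rm(b2)] For all $p>0$, $d\ge1$, and $n\ge3$, there are data and $c>0$ such that $\bar y$ is unstable and $\|y_{t+1}-\bar y\|\ge c\|y_t-\bar y\|^\nu>0$ for all $t$.
\end{itemize}
\end{theorem}

For $p\le1$, the upper bound matching (b2) is Theorem~\ref{thm:exp}. Statement (b2) also answers the question of \cite{YT}: unstable limits do occur along non-terminating trajectories.

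These bounds are asymptotic. The next one holds from the first iteration, and it bounds the running time when the algorithm is stopped at the first small step.

\begin{theorem}[Non-asymptotic bound]\label{thm:count}
Under Assumptions~\ref{asm:basic} and \ref{asm:p}, for all data and all $\epsilon\in(0,\frac12)$,
\[
\#\{t:\|y_{t+1}-y_t\|>\epsilon\}\le
\begin{cases}C_n\log(1/\epsilon)&\text{if }p\le1,\\ C_n\,\epsilon^{-(1-1/p)}&\text{if }p>1.\end{cases}
\]
Here $C_n$ depends only on $\phi$ and $n$, and is polynomially bounded in $n$. For each $n\ge3$, the order in $\epsilon$ is optimal.
\end{theorem}

Thus smoother truncation speeds up the final phase but allows longer transients.

\subsection{Stability of the Limit for Generic Data}
\begin{theorem}[Cubic convergence for almost all data]\label{thm:generic}
Under Assumptions~\ref{asm:basic} and \ref{asm:p}, suppose that $p>1$ or $d=1$. Then the data with an unstable limit form a closed Lebesgue-null subset of $\R^{nd}$. For all other data, $\|y_{t+1}-\bar y\|=O(\|y_t-\bar y\|^3)$.
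\end{theorem}

This proves the conjecture of \cite{YT} for these kernels. It cannot be extended to the whole class considered there.

\begin{theorem}[Counterexample for a piecewise analytic kernel]\label{thm:counter}
Let $d\ge1$ and $n\ge3$. There is a truncated subanalytic kernel satisfying Assumption~\ref{asm:basic}, with a Lipschitz-continuous gradient and a profile that is affine near $0$, such that on a non-empty open set of data the limit is unstable and
\[
\lim_{t\to\infty}\|y_t-\bar y\|^{1/t}=2-\sqrt{7/2}>0 .
\]
\end{theorem}

This kernel satisfies all of Assumptions 1--4 of \cite{YT}.

\section{Proof of Theoretical Results}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:exp}}
For a configuration $y$, put $\Delta:=F(y)-y$ and $Q:=\sum_iS_i\|\Delta_i\|^2$. By definition,
\begin{equation}\label{eq:step}
S_i\Delta_i=\sum_jW_{ij}(y_j-y_i).
\end{equation}
The first lemma is contained in the proof of \cite[Lemma 1]{YT}.

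\begin{lemma}\label{lem:descent}
$E(y)-E(F(y))\ge\sum_{i,j}W_{ij}\|\Delta_i+\Delta_j\|^2\ge4\|\Delta\|^2$.
\end{lemma}
\begin{proof}
By (a1), $\Phi(s)-\Phi(s')\ge\phi(s)(s-s')$. With \eqref{eq:step} and the symmetry of $W$, this gives
\begin{align*}
E(y)-E(F(y))&\ge-\sum_{i,j}W_{ij}\bigl\{2\langle y_i-y_j,\Delta_i-\Delta_j\rangle+\|\Delta_i-\Delta_j\|^2\bigr\}\\
&=4Q-\sum_{i,j}W_{ij}\|\Delta_i-\Delta_j\|^2=\sum_{i,j}W_{ij}\|\Delta_i+\Delta_j\|^2 .
\end{align*}
The terms with $i=j$ sum to $4\|\Delta\|^2$.
\end{proof}

Summing an update rule over one side of a cut is a standard device in consensus theory \cite{HT,TN}. It yields the following estimates, which need no lower bound on the weights outside $V$.

\begin{lemma}\label{lem:cut}
For all $i,j$, one has $W_{ij}\|y_i-y_j\|\le\frac n2\sqrt Q$. If $V\subseteq[n]$ has $m\ge1$ elements and $W_{ij}\ge\gamma>0$ for all $i,j\in V$, then
\[
\sum_{i,j\in V}\|y_i-y_j\|^2\le\frac{n^2Q}{\gamma^2m}.
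\]
\end{lemma}
\begin{proof}
Keep $W$ fixed. Both claims, the first after squaring, are additive over coordinates, so we may assume that $y_i,\Delta_i\in\R$. For $\theta\in\R$, \eqref{eq:step} and symmetry give
\[
J(\theta):=\sum_{y_i\le\theta<y_j}W_{ij}(y_j-y_i)=\sum_{y_i\le\theta}S_i\Delta_i=-\sum_{y_i>\theta}S_i\Delta_i .
\]
Hence $J(\theta)\le\frac12\sum_iS_i|\Delta_i|\le\frac n2\sqrt Q$, because $\sum_iS_i\le n^2$. All terms in the definition of $J(\theta)$ are non-negative, so the first claim follows on taking $\theta=\min\{y_i,y_j\}$.

Now let $\theta$ be the mean of $(y_i)_{i\in V}$, and let $T:=\sum_{i\in V}(y_i-\theta)_+=\sum_{i\in V}(\theta-y_i)_+$. Keeping only the pairs in $V$ gives $J(\theta)\ge\gamma mT$. Therefore
\[
\sum_{i,j\in V}(y_i-y_j)^2=2m\sum_{i\in V}(y_i-\theta)^2\le4mT^2\le\frac{4J(\theta)^2}{\gamma^2m}\le\frac{n^2Q}{\gamma^2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
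A subscript $t$ denotes evaluation at $y_t$. Put $r_{t,ij}:=\|y_{t,i}-y_{t,j}\|$. Since $E\ge0$, Lemma~\ref{lem:descent} gives $\Delta_t\to0$. Hence $r_{t+1,ij}-r_{t,ij}\to0$, and $r_{t,ij}\phi(r_{t,ij}^2)\to0$ by Lemma~\ref{lem:cut}.

Suppose that $K$ is truncated. For each $\eta\in(0,\frac12)$, the function $r\phi(r^2)$ is bounded away from zero on $[\eta,1-\eta]$. So $r_{t,ij}$ eventually avoids this interval, and it cannot jump across it. Thus either $r_{t,ij}\to0$ or $\liminf_tr_{t,ij}\ge1$. If $K$ is not truncated, the first alternative always holds, because the points stay in the convex hull of the data.

The relation $r_{t,ij}\to0$ partitions $[n]$ into classes, which we call clusters. We have $W_{t,ij}\to1$ within a cluster. Between clusters, $W_{t,ij}\to0$ because $W_{t,ij}r_{t,ij}\to0$. In particular, $S_{t,i}\to|V|$ for $i$ in a cluster $V$.

The energy decreases to $E_\infty$, which is $\Phi(1)$ times the number of ordered pairs in different clusters. Each such pair contributes at most $\Phi(1)$ at any time. Also $\Phi(s)\le s$, and the sum of $1/|V|$ over the clusters with $|V|\ge2$ is at most $n/4$. Lemma~\ref{lem:cut} therefore gives
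\[
0\le e_t:=E(y_t)-E_\infty\le\sum_V\sum_{i,j\in V}r_{t,ij}^2\le(1+o(1))\frac{n^3}4Q_t .
\]
On the other hand, $\sum_{i,j\in V}\|\Delta_i+\Delta_j\|^2\ge2|V|\sum_{i\in V}\|\Delta_i\|^2$, so Lemma~\ref{lem:descent} gives $e_t-e_{t+1}\ge(2-o(1))Q_t$. Consequently
\[
e_{t+1}\le\bigl(1-8n^{-3}+o(1)\bigr)e_t .
\]
Since $\|\Delta_t\|\le\frac12\sqrt{e_t}$, the steps are summable, and their tail sums obey the asserted bound. The statement on distances follows from the dichotomy above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}
We use a standard consequence of the Lyapunov--Perron method.

\begin{lemma}\label{lem:LP}
Let $T$ be a $C^2$ map near a fixed point $0\in\R^m$, let $A=DT(0)$, and let $Av=\lambda v$ with $0<\lambda<1$. Then $T$ has an orbit $(\xi_t)_{t\ge\tau}$ with $\xi_t=\lambda^tv+o(\lambda^t)$.
\end{lemma}
\begin{proof}
Choose $\mu\in(\lambda^2,\lambda)$ that is not the modulus of an eigenvalue. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\mu$, and let $R:=T-A$. On the unit ball of sequences $(\eta_t)_{t\ge\tau}$ with norm $\sup_t\mu^{-t}\|\eta_t\|$, define
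\[
(\Lambda\eta)_t:=\sum_{s=\tau}^{t-1}A^{t-1-s}\Pi_-R(\lambda^sv+\eta_s)-\sum_{s\ge t}A^{t-1-s}\Pi_+R(\lambda^sv+\eta_s),
\]
where negative powers are taken on the range of $\Pi_+$. Since $R(\xi)=O(\|\xi\|^2)$ and $DR(\xi)=O(\|\xi\|)$, the values of $\Lambda$ have norm $O((\lambda^2/\mu)^\tau)$ and its Lipschitz constant is $O(\lambda^\tau)$. For large $\tau$ it has a fixed point $\eta$, and $\lambda^tv+\eta_t$ is the required orbit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We join two heavy clusters by a light chain, a dumbbell shape borrowed from \cite{WH}. Let $M:=\lfloor n/6\rfloor\ge2$ and $N:=2M$. Let $z$ be the configuration of $6M$ points on the line with $N$ points at each of $0$ and $M+1$, and two points, called left and right, at each of $1,\dots,M$. All points at $0$ count as right points, and all points at $M+1$ as left points.

Let $\Gamma$ be the graph that joins points at the same site and, for $0\le j\le M$, joins the right points at $j$ to the left points at $j+1$. Let $T$ be the update with weight $1-(y_i-y_{i'})^2$ on the edges of $\Gamma$, weight $1$ on the diagonal, and weight $0$ elsewhere. It is analytic near its fixed point $z$.

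Denote by $\ell_j$ and $r_j$ the displacements of the left and right points at site $j$. The derivative $DT(z)$ acts by
\begin{gather*}
r_0'=r_0+\frac{f_0}{N^2},\qquad\ell_{M+1}'=\ell_{M+1}-\frac{f_M}{N^2},\\
\ell_j'=\frac{\ell_j+r_j-f_{j-1}}2,\qquad r_j'=\frac{\ell_j+r_j+f_j}2\qquad(1\le j\le M),
\end{gather*}
where
\begin{equation}\label{eq:force}
f_j=2(r_j-\ell_{j+1})\quad(0<j<M),\qquad f_j=2N(r_j-\ell_{j+1})\quad(j=0,M).
\end{equation}

\textbf{An eigenvalue.}
For $\omega\in(0,\pi/M)$, define $\gamma\in(0,1)$ by $\gamma+\gamma^2=1-\cos\omega$, and put $\lambda:=1-\gamma$. Choose $\omega$ so that
\begin{equation}\label{eq:omega}
\sin\omega\,\tan\frac{M\omega}2+\gamma\lambda\Bigl(1-\frac2N\Bigr)=\frac{4\lambda}{N^2}.
\end{equation}
This is possible because the left side tends to $0$ as $\omega\downarrow0$ and to $\infty$ as $\omega\uparrow\pi/M$. Its first term is at least $M\sin\omega\tan(\omega/2)=M(1-\cos\omega)\ge M\gamma$. Hence $\gamma\le4/(MN^2)=M^{-3}$.

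\textbf{An eigenvector.}
Put $f_j:=\cos(\omega(j-M/2))>0$ for $0\le j\le M$. The definition of $\gamma$ and \eqref{eq:omega} give
\begin{equation}\label{eq:f}
2f_j-f_{j-1}-f_{j+1}=2\gamma(1+\gamma)f_j,\qquad
\frac{f_1-f_0}{4\gamma}=\Bigl(-\frac12+\frac\lambda{\gamma N^2}+\frac\lambda{2N}\Bigr)f_0 .
\end{equation}
For $1\le j\le M$ let $c_j:=(f_{j-1}-f_j)/(4\gamma)$, and define a vector $v$ by
\[
r_0=-\frac{f_0}{\gamma N^2},\qquad\ell_j=\frac{c_j-f_{j-1}/2}\lambda,\qquad r_j=\frac{c_j+f_j/2}\lambda,\qquad\ell_{M+1}=\frac{f_M}{\gamma N^2}.
\]
By \eqref{eq:f}, we have $\lambda(r_j-\ell_{j+1})=c_j-c_{j+1}+f_j=\lambda f_j/2$ for $0<j<M$, and $\lambda(r_0-\ell_1)=\lambda f_0/(2N)$. The case $j=M$ is symmetric, so \eqref{eq:force} holds. Also $(\ell_j+r_j)/2=c_j$. It follows that $DT(z)v=\lambda v$.

\textbf{The BMS graph.}
Lemma~\ref{lem:LP} provides an orbit $z+\lambda^tv+o(\lambda^t)$ of $T$. Since $r_j-\ell_{j+1}>0$, every edge of $\Gamma$ eventually has length less than $1$. For $1\le j\le M$, the difference $r_j-\ell_j=(f_{j-1}+f_j)/(2\lambda)$ strictly exceeds both $r_{j-1}-\ell_j$ and $r_j-\ell_{j+1}$. So every non-edge between neighboring sites eventually has length greater than $1$, as do all other non-edges. A tail of this orbit is therefore a BMS trajectory, and its asymptotic ratio is $\lambda\ge1-M^{-3}$.
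\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:order}
\begin{proof}[Proof of (b1)]
Let $\epsilon_t:=\|y_t-\bar y\|_\infty$. Let $P$ be the linear projection that replaces each point with the mean of its cluster. By \eqref{eq:asymp}, $W_{t,ij}=1-O(\epsilon_t^2)$ within a cluster. Between clusters, $r_{t,ij}\ge1-2\epsilon_t$ and so $W_{t,ij}=O(\epsilon_t^p)$. If $i$ lies in a cluster $V$ whose mean at time $t$ is $c$, then
\[
S_{t,i}(y_{t+1,i}-c)=\sum_{j\in V}(W_{t,ij}-1)(y_{t,j}-c)+\sum_{j\notin V}W_{t,ij}(y_{t,j}-c)=O(\epsilon_t^3+\epsilon_t^p).
\]
Thus $y_{t+1}-Py_t=O(\epsilon_t^\nu)$. Since $\bar y-Py_t=\sum_{s\ge t}P(y_{s+1}-Py_s)$, we obtain
\[
\epsilon_{t+1}\le CT_t,\qquad T_t:=\sum_{s\ge t}\epsilon_s^\nu .
\]
By Theorem~\ref{thm:exp}, $T_t$ decays exponentially. As $\nu>1$, for large $t$ we have
\[
T_{t+1}\le C^\nu\sum_{s\ge t}T_s^\nu\le C^\nu T_t\sum_{s\ge t}T_s^{\nu-1}\le\tfrac12T_t .
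\]
Hence $T_t\le2\epsilon_t^\nu$ and $\epsilon_{t+1}\le2C\epsilon_t^\nu$.
\end{proof}

If $\bar y$ is stable, the weights between clusters vanish for large $t$. The same proof then gives order $3$ for every $p>0$, as in \cite[Theorem 8]{YT}.

For (b2), consider three points on a line with consecutive gaps $u,v>0$, where $u+v>1$. Put
\[
a:=\phi(u^2),\qquad b:=\phi(v^2),\qquad w:=\tfrac u2+v-1 .
\]
The three points move by $\frac{au}{1+a}$, $\frac{bv-au}{1+a+b}$, and $-\frac{bv}{1+b}$. The new values of $u$ and $w$ are therefore
\begin{equation}\label{eq:three}
u'=\frac{\frac{1+b-a^2}{1+a}\,u+bv}{1+a+b},\qquad
w'=w-b\biggl\{\frac v{1+b}+\frac{v+\frac{au}{1+a}}{2(1+a+b)}\biggr\}.
\end{equation}

\begin{proof}[Proof of (b2)]
Fix a small $u_1>0$, and consider the wedge $0<u\le u_1$, $0\le w\le u/2$. There $u+v>1$ and $1-v=u/2-w\in[0,u/2]$. By \eqref{eq:asymp} and \eqref{eq:three},
\begin{equation}\label{eq:wedge}
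u'\asymp u^3+b,\qquad w-w'\asymp b,\qquad b\asymp(1-v)^p .
\end{equation}
If moreover $w'\ge0$, then $bv/(1+b)\le u/2$, so $b\le(\frac12+o(1))u$ as $u\to0$. In that case \eqref{eq:three} gives $u'\le(\frac14+o(1))u\le u/3$.

Put $\theta:=w/u\in[0,\frac12]$. If $\theta=0$, then $b>0$ and $\theta'<0$. If $\theta=\frac12$, then $b=0$ and $w'=w$, so $\theta'>\frac12$. Start from $u=u_1$ with $\theta_1$ ranging over $I_1:=[0,\frac12]$. Suppose that, on a compact interval $I_t\subseteq I_1$, the first $t$ states lie in the wedge and $\theta_t$ maps $I_t$ onto $[0,\frac12]$. Then $\theta_{t+1}$ is continuous on $I_t$ and takes values below $0$ and above $\frac12$. It therefore maps some compact subinterval $I_{t+1}$ exactly onto $[0,\frac12]$, and there the next state lies in the wedge.

A point of $\bigcap_tI_t$ gives an orbit that stays in the wedge, with $0<u_{t+1}\le u_t/3$. Its gaps tend to $(0,1)$, so the limit is unstable. Its steps are $O(u_t+b_t)=O(u_t)$, and the first two points have the same limit, so $\|y_t-\bar y\|\asymp u_t$. Finally, \eqref{eq:wedge} gives $u_t^3=O(u_{t+1})$ and
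\[
\tfrac12u_t=(1-v_t)+w_{t+1}+(w_t-w_{t+1})=O\bigl(b_t^{1/p}+u_{t+1}+b_t\bigr)=O\bigl(u_{t+1}^{1/p}+u_{t+1}\bigr).
\]
These two bounds imply $u_{t+1}\ge cu_t^\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}
\begin{proof}
Here $C$ depends only on $\phi$. Suppose that $\eta<\|\Delta_t\|\le2\eta$. By Lemma~\ref{lem:cut}, every pair at distance $r$ satisfies $r\phi(r^2)\le\zeta:=n^{3/2}\eta$. If $r\le\frac12$, then $\Phi(r^2)\le r^2\le C\zeta^2$. If $r>\frac12$, then $\phi(r^2)\le2\zeta$, and \eqref{eq:asymp} gives
\[
0\le\Phi(1)-\Phi(r^2)\le\phi(r^2)(1-r^2)_+\le C\zeta^{1+1/p}.
\]
So $E(y_t)$ lies within $Cn^2(\zeta^2+\zeta^{1+1/p})$ of one of the numbers $j\Phi(1)$, $0\le j\le n^2$. By Lemma~\ref{lem:descent}, its values at two such times differ by at least $4\eta^2$. The number of such times is therefore at most $C_n(1+\eta^{1/p-1})$. Sum this over $\eta=2^j\epsilon\le1$, $j\ge0$, and add the at most $n^2/4$ times with $\|\Delta_t\|>1$. This gives the bound.

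For $p\le1$, the orbit constructed for (b2) has $\|\Delta_t\|\asymp u_t\ge c^{t-1}u_1$, so the order $\log(1/\epsilon)$ is attained. For $p>1$, two points at distance $1-\delta$, with $\delta$ small, take steps of size $\asymp\delta^p$. Start from $\delta=A\epsilon^{1/p}$ with a large constant $A$. It takes $\asymp\epsilon^{1/p-1}$ steps to double $\delta$, and each of them exceeds $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
We show that the exceptional set is locally null and then pull it back, as in proofs that gradient descent avoids saddle points \cite{Lee}. Here $F$ is not a diffeomorphism, and for $p>1$ its derivative at an unstable limit has no expanding direction. Both steps therefore need separate arguments.

\begin{lemma}\label{lem:null}
Under Assumptions~\ref{asm:basic} and \ref{asm:p}, the preimage under $F$ of a null set is null.
\end{lemma}
\begin{proof}
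For a graph $\Gamma$ on $[n]$, let $A$ be its adjacency matrix plus the identity. Let $\Omega_\Gamma\ni0$ be the open convex set of configurations in which all edges of $\Gamma$ have length less than $1$. The update $F_\Gamma$ with weights $A_{ij}\phi(\|y_i-y_j\|^2)$ is analytic on $\Omega_\Gamma$. Every $y$ satisfies $y\in\Omega_\Gamma$ and $F(y)=F_\Gamma(y)$ for its own BMS graph $\Gamma$. It suffices to show that $\det DF_\Gamma\not\equiv0$ for each $\Gamma$, since $F_\Gamma$ is then a local diffeomorphism outside a null set.

We claim that $0$ is an isolated zero of $F_\Gamma$. Otherwise, take zeros $y\to0$ with $y\ne0$ and $y/\|y\|\to v$. They satisfy $\sum_jA_{ij}\phi(\|y_i-y_j\|^2)y_j=0$ for all $i$, so $\sum_jA_{ij}v_j=0$ for all $i$. Pair the $i$th equation for $y$ with $v_i$ and sum over $i$. As $A$ is symmetric, we get
\[
\sum_{i,j}A_{ij}\{\phi(\|y_i-y_j\|^2)-1\}\langle v_i,y_j\rangle=0 .
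\]
Dividing by $\phi'(0)\|y\|^3$ and passing to the limit gives
\[
0=\sum_{i,j}A_{ij}\|v_i-v_j\|^2\langle v_i,v_j\rangle=-2\sum_{i,j}A_{ij}\langle v_i,v_j\rangle^2\le-2\sum_i\|v_i\|^4<0 .
\]
In the second equality, the terms containing $\|v_i\|^2$ or $\|v_j\|^2$ vanish because $\sum_jA_{ij}v_j=0$. This contradiction proves the claim.

Borsuk's theorem \cite[Theorem 4.1]{Dei} states that an odd continuous map from a ball centered at $0\in\R^m$ to $\R^m$, with no zero on the boundary, has odd degree at $0$. Since $F_\Gamma$ is odd, its image contains a neighborhood of $0$. By Sard's theorem, $\det DF_\Gamma\not\equiv0$.
\end{proof}

Fix $q:=1-n^{-3}$ and two indices $i_0\ne j_0$. Let $\mathcal U$ be the set of configurations $z$ whose distinct points are at distance at least $1$ and for which $\|z_{i_0}-z_{j_0}\|=1$. For $z\in\mathcal U$, let $Z(z,\epsilon)$ be the set of initial configurations whose orbits satisfy
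\[
\bar y\in\mathcal U,\qquad\|\bar y-z\|_\infty<\epsilon,\qquad\|y_t-\bar y\|_\infty\le\eta_t:=\epsilon q^t\quad\text{for all }t\ge1 .
\]
This is a Borel set, because $F$ is continuous.

\begin{lemma}\label{lem:local}
Under the hypotheses of Theorem~\ref{thm:generic}, for each $z\in\mathcal U$ there is $\epsilon_z>0$ such that $Z(z,\epsilon_z)$ is null.
\end{lemma}
\begin{proof}
Constants here depend only on $z$, $n$, and $\phi$. For small $\epsilon$, all the limits concerned have the same clusters as $z$, and pairs with $\|z_i-z_j\|>1$ never interact. Let $P$ be the projection onto cluster means. By Fubini's theorem, it suffices to find a direction such that every line in that direction meets $Z(z,\epsilon)$ at most once.

Let $(y_t)$ and $(\tilde y_t)$ start in $Z(z,\epsilon)$, and put $\delta_t:=y_t-\tilde y_t\to\delta_\infty$. With $W$ and $S$ evaluated at $y_t$, and $\tilde W$ at $\tilde y_t$, the update rule gives
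\begin{equation}\label{eq:diff}
S_i\delta_{t+1,i}=\sum_j\bigl\{W_{ij}\delta_{t,j}+(W_{ij}-\tilde W_{ij})(\tilde y_{t,j}-\tilde y_{t+1,i})\bigr\}.
\end{equation}
For $i,j$ in the same cluster $V$,
\begin{equation}\label{eq:intra}
W_{ij}=1-O(\eta_t^2),\qquad(W_{ij}-\tilde W_{ij})(\tilde y_{t,j}-\tilde y_{t+1,i})=O\bigl(\eta_t^2\|\delta_{t,i}-\delta_{t,j}\|\bigr).
\end{equation}
Points in different clusters are at distance at least $1-2\eta_t$ in both orbits, so their weights are $O(\eta_t^p)$. In particular, $S_i=|V|+O(\eta_t^2+\eta_t^p)$ for $i\in V$.

\textbf{The case $p>1$.}
Between clusters, the bound on $\phi'$ gives $|W_{ij}-\tilde W_{ij}|=O(\eta_t^{p-1}\|\delta_t\|_\infty)$. With $\alpha:=\min\{2,p-1\}$, \eqref{eq:diff} becomes
\[
\delta_{t+1}=P\delta_t+O(\eta_t^\alpha\|\delta_t\|_\infty).
\]
The projection $P$ has norm $1$ for $\|\cdot\|_\infty$, and $\sum_t\eta_t^\alpha=O(\epsilon^\alpha)$. Hence, for small $\epsilon$, we have $\|\delta_t\|_\infty\le2\|\delta_1\|_\infty$ and $\delta_\infty=P\delta_1+O(\epsilon^\alpha\|\delta_1\|_\infty)$.

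Let $e:=z_{i_0}-z_{j_0}$. Suppose that $\delta_{1,i}=\sigma e$ on the cluster of $i_0$, with $\sigma>0$, and that $\delta_{1,i}=0$ elsewhere. In both limits, the vector from point $j_0$ to point $i_0$ is a unit vector. The difference of these two unit vectors is $\sigma(e+O(\epsilon^\alpha))$, and their sum is $2e+O(\epsilon)$. The difference and the sum must be orthogonal, which is impossible for small $\epsilon$.

\textbf{The case $d=1$.}
Number the clusters from left to right, and put $s_i:=(-1)^m$ for $i$ in the $m$th cluster. Let $\xi_{t,i}:=s_i\delta_{t,i}$, and suppose that $\xi_{t,i}>0$ for all $i$. We estimate the terms of \eqref{eq:diff} after multiplying by $s_i$.

Consider a pair with $\kappa:=z_j-z_i\in\{-1,1\}$. Its clusters are consecutive, so $s_j=-s_i$. Its distances $r,\tilde r$ in the two orbits lie within $4\epsilon$ of $1$, and $r-\tilde r=-\kappa s_i(\xi_{t,i}+\xi_{t,j})\ne0$. Write $W_{ij}-\tilde W_{ij}=-H(r-\tilde r)$.

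Since $-\phi'(s)/\phi(s)\to\infty$ as $s\uparrow1$, the function $e^{4r}\phi(r^2)$ is non-increasing near $r=1$. If $\tilde r<r$, this gives $H\ge4W_{ij}$. If $\tilde r>r$, it gives $H\ge W_{ij}(1-e^{-4(\tilde r-r)})/(\tilde r-r)\ge2W_{ij}$. Also $\kappa(\tilde y_{t,j}-\tilde y_{t+1,i})\ge\frac12$. The contribution of this pair is therefore at least
\[
-W_{ij}\xi_{t,j}+\tfrac12H(\xi_{t,i}+\xi_{t,j})\ge0 .
\]
By \eqref{eq:intra}, the cluster $V$ of $i$ contributes at least $(1-O(\eta_t^2))\sum_{j\in V}\xi_{t,j}$. Hence
\[
\min_i\xi_{t+1,i}\ge\bigl(1-O(\eta_t^2+\eta_t^p)\bigr)\min_i\xi_{t,i}.
\]
For small $\epsilon$, these factors are positive and have a positive infinite product.

Now suppose that $\delta_1=\sigma(s_1,\dots,s_n)$ with $\sigma>0$. Then $s_i\delta_{\infty,i}>0$ for all $i$. As $s_{i_0}=-s_{j_0}$, we get $\delta_{\infty,i_0}\ne\delta_{\infty,j_0}$. This is a contradiction, because in both limits the points $i_0$ and $j_0$ differ by exactly $z_{i_0}-z_{j_0}$.
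\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Countably many of the balls $\{y:\|y-z\|_\infty<\epsilon_z\}$ cover $\mathcal U$. By Theorem~\ref{thm:exp}, every orbit satisfies $\|y_t-\bar y\|=O(q^t)$. An orbit with limit in $\mathcal U$ therefore enters one of the corresponding sets $Z(z,\epsilon_z)$. By Lemmas~\ref{lem:null} and \ref{lem:local}, the initial points of such orbits form a null set. Taking the union over $i_0,j_0$ shows that almost all data have a stable limit. Cubic convergence for stable limits was shown in Section~\ref{sec:order}.

It remains to prove that the data with a stable limit form an open set. Given such a limit $z$, choose $\epsilon<\frac12$ so that distinct points of $z$ are more than $1+2\epsilon$ apart. By continuity of $F$, the orbits of nearby data enter the set $\{y:\|y-z\|_\infty<\epsilon\}$. Different clusters do not interact there, so this set is forward invariant. Its closure contains no configuration with a pair at distance exactly $1$.
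\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
\begin{proof}
It suffices to treat $n=3$. We prescribe $\psi(r):=\phi(r^2)$ on several disjoint intervals. The first iteration will reduce an open set of data to a one-parameter family of shapes, and the second will place this family on a stable curve.

\textbf{The stable curve.}
With $a=1$ and $b=1-v^2$, \eqref{eq:three} defines an analytic map of $(u,w)$ near its fixed point $(0,0)$. Its derivative there is
\[
\begin{pmatrix}1/2&-1\\-5/4&7/2\end{pmatrix},
\]
with eigenvalues $\lambda:=2-\sqrt{7/2}\in(0,\frac17)$ and $4-\lambda>1$. A hyperbolic fixed point of an analytic local diffeomorphism has an analytic local stable manifold tangent to the stable eigenspace (see \cite{CFL}). Thus there is an analytic invariant curve $w=\chi(u)$ with $\chi(0)=0$ and $\chi'(0)=\frac12-\lambda>0$. On it,
\begin{equation}\label{eq:curve}
u'=\lambda u+O(u^2),\qquad1-v=\lambda u+O(u^2).
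\end{equation}
For small $u>0$ on this curve, $v<1<u+v$. Along the orbit, $u$ decreases to $0$ and $v$ increases to $1$.

\textbf{The first iteration.}
Prescribe $\psi=\frac{24}{25}$ near $\frac{147}{184}$ and $\psi=\frac7{25}$ near $\frac{20}{23}$. Consider data in $\R^d$ for which $U:=x_2-x_1$ is near $\frac{147}{184}e$ and $V:=x_3-x_2$ is near $\frac{20}{23}e$, where $e$ is a unit vector. Points $1$ and $3$ do not interact, and
\[
U'=U+\frac{7V-24U}{56}-\frac{24U}{49}=4X,\qquad
V'=V-\frac{7V}{32}-\frac{7V-24U}{56}=21X,
\]
where $X:=U/49+V/32$ is near $e/23$. So the new points are collinear, with gaps $4\sigma/23$ and $21\sigma/23$, where $\sigma:=23\|X\|$. As the data vary, $\sigma$ covers a neighborhood of $1$.

\textbf{The second iteration.}
Apply \eqref{eq:three} to these gaps, for which $w=\sigma-1$. Treat $a$ and $b$ as free parameters, and put $\Theta(\sigma,a,b):=w'-\chi(u')$. At $(\sigma,a,b)=(1,1,0)$, we have $u'=w'=\Theta=0$ and
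\[
(\partial_\sigma u',\partial_au',\partial_bu')=\bigl(0,-\tfrac2{23},\tfrac12\bigr),\qquad\partial_\sigma\Theta=1,\qquad\partial_a\Theta=\tfrac2{23}\chi'(0)>0 .
\]
For small $\epsilon>0$, the implicit function theorem gives $\sigma_*=1+O(\epsilon)$ with $\Theta(\sigma_*,1-\epsilon,\epsilon)=0$. It also gives a strictly decreasing analytic function $a(\sigma)$ near $\sigma_*$, with $a(\sigma_*)=1-\epsilon$ and $\Theta(\sigma,a(\sigma),\epsilon)=0$.

At $\sigma_*$ we have $u'=\frac{27}{46}\epsilon+O(\epsilon^2)$, and \eqref{eq:curve} gives $1-v'^2=\frac{27}{23}\lambda\epsilon+O(\epsilon^2)$. Fix a small $\epsilon$. Then, for all $\sigma$ close to $\sigma_*$, the new state lies on the stable curve and satisfies
\begin{equation}\label{eq:land}
0<u'<\tfrac1{10},\qquad0<1-v'^2<\tfrac\epsilon2 .
\end{equation}

\textbf{The kernel.}
Define $\psi$ by the following table, where ``near'' refers to a short closed interval:
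\[
\begin{array}{c|cccccc}
r&[0,\frac1{10}]&\text{near }\frac{4\sigma_*}{23}&\text{near }\frac{147}{184}&\text{near }\frac{20}{23}&\text{near }\frac{21\sigma_*}{23}&[\sqrt{1-\epsilon/2},\infty)\\[2pt]\hline
\psi(r)&1&a(23r/4)&24/25&7/25&\epsilon&(1-r^2)_+
\end{array}
\]
The intervals are disjoint and in increasing order, and the values are in decreasing order. Linear interpolation therefore gives a non-increasing Lipschitz-continuous function $\psi$ on $[0,\infty)$.

Put $K(x):=c\int_{\|x\|}^\infty r\psi(r)\,dr$, with $c$ the normalizing constant. Then $-k'(r^2/2)=c\psi(r)$, so Assumption~\ref{asm:basic} holds and $k$ is affine near $0$. The gradient $-cx\psi(\|x\|)$ is Lipschitz-continuous. The support of $K$ is the union of a ball and finitely many closed annuli, on each of which $K$ extends analytically to a neighborhood. Hence $K$ is semianalytic, and so subanalytic.

The data considered in the first iteration, with $\sigma$ close to $\sigma_*$, contain a non-empty open subset of $\R^{3d}$. By \eqref{eq:land}, their orbits follow the stable curve from $t=3$ on. The gaps tend to $(0,1)$, so the limit is unstable. As in the proof of (b2), $\|y_t-\bar y\|\asymp u_t$, and \eqref{eq:curve} gives $u_{t+1}/u_t\to\lambda$.
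\end{proof}

\section{Conclusion}\label{sec:concl}
The BMS algorithm converges exponentially for every kernel satisfying Assumption~\ref{asm:basic}, with worst asymptotic ratio $1-\Theta(n^{-3})$. Under Assumption~\ref{asm:p}, the order to which the weight vanishes determines the worst-case order of convergence. Table~\ref{tab} compares these results with those of \cite{YT}.

\begin{table}[ht]
\centering\small
\caption{Convergence of the BMS algorithm for $K(u)\propto(1-\|u\|^2)_+^{p+1}$.}\label{tab}
\begin{tabular}{lclll}
\toprule
Kernel&$p$&Worst-case bound in \cite{YT}&Exact worst-case order&Almost all data\\
\midrule
--&$1/2$&polynomial, conditionally&linear&cubic if $d=1$\\
Biweight&$1$&polynomial&linear&cubic if $d=1$\\
Triweight&$2$&polynomial&quadratic&cubic\\
Quadweight&$3$&polynomial&cubic&cubic\\
\bottomrule
\end{tabular}
\end{table}

Generic stability of the limit holds under the hypotheses of Theorem~\ref{thm:generic} and fails for some piecewise analytic kernels. We have not decided whether it holds under Assumption~\ref{asm:p} when $p\le1$ and $d\ge2$. Since Lemma~\ref{lem:null} covers that case, the remaining task is to extend Lemma~\ref{lem:local}.

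\end{document}
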